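# Superlinear convergence and cycling of the semismooth Newton method for parabolic control problems with degenerate mixed constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The heat equation in two or three space dimensions is controlled subject to $a\le y+cu\le b$, where $c$ is bounded and nonzero almost everywhere, but need not be bounded away from zero. Let $S$ be the control-to-state map. If $c^{-1}S$ is compact on $L^2$, the semismooth Newton method is shown to converge locally q-superlinearly. Under strict complementarity it is also mesh-independent, for convergent discretizations with a suitable cut-off of $1/c$. Conversely, superlinear convergence for all bounds $a,b\in L^2$ forces $c^{-1}S$ to be bounded, and to be compact if $c>0$. In particular, $1/c\in L^p$ guarantees superlinear convergence exactly when $p\ge5/2$ in three dimensions and $p>2$ in two. Finally, for a Lipschitz coefficient with a single zero in three dimensions, a strictly complementary problem is constructed in which cycles of period three accumulate at the solution.

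**Mathematics Subject Classification.** 49K20, 49M15, 65K05.

**Keywords and phrases.** Counterexample, heat equation, mesh independence, mixed control-state constraints, primal-dual active set strategy, semismooth Newton method.

## 1. Introduction

This paper concerns the limits of Newton's method for the optimal control of the heat equation

$$y_t-\alpha\Delta y=f+u\ \text{ in }Q=(0,T)\times\Omega,\qquad y=0\ \text{ on }(0,T)\times\partial\Omega,\qquad y(0)=y_\circ, \tag{1.1}$$

with $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, under the mixed control-state constraints

$$a\le y+cu\le b\quad\text{almost everywhere (a.e.) in }Q. \tag{1.2}$$

Hintermüller, Kopacka and Volkwein [8] showed that the semismooth Newton method, or primal-dual active set strategy, converges locally superlinearly for this problem. They also showed that it is mesh-independent under strict complementarity. Their coefficient $c$ may vary in space and time, but must satisfy $c\ge\varepsilon_c>0$ or $c\le-\varepsilon_c<0$. Some hypothesis is needed, since $c\equiv0$ gives pure state constraints, for which the observed iteration counts grow under mesh refinement [13]. We ask how far $c$ may degenerate.

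The answer is expressed by the operator $K=c^{-1}S$ on $L^2(Q)$, where $S$ is the linear control-to-state map.

(i) If $K$ is compact, local superlinear convergence persists, whatever the sign of $c$. So does mesh-independence under strict complementarity, for the discretizations of Section 4.

(ii) If $K$ is unbounded, or if $c>0$ and $K$ is not compact, there are bounds in $L^2(Q)$ for which a Newton sequence converges, but not q-superlinearly. For positive $c$, compactness is thus the exact condition.

(iii) Convergence itself can fail immediately beyond this threshold. For $d=3$, the condition $1/c\in L^{5/2}(Q)$ implies compactness. The coefficient $c=\eta(|x-x_0|^2+|t-t_0|)$ satisfies $1/c\in L^p(Q)$ for all $p<5/2$. For small $\eta>0$ and suitable data, every neighborhood of the solution contains a cycle of the method. Yet the multiplier is unique, strict complementarity holds, and the Newton systems are uniformly invertible.

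The convergence results for mixed constraints that we know of, including the elliptic ones [5, 9], keep the coefficient away from zero. They rest on a norm gap, that is, on smoothing from $L^2$ into some $L^q$ with $q>2$ [6, 7, 14]. Our proof of (i) is a modest adaptation of these arguments, and the main contributions are (ii) and (iii). For ordinary differential equations, optimality conditions under degenerate ("nonregular") mixed constraints are studied in [1, 4], where Newton's method is not the subject. Cycles of active set methods are known in finite dimensions [2, 3], and divergence for control problems is observed numerically in [15]. These are failures of global convergence. The cycles in (iii) accumulate at the solution of one fixed problem, which is impossible in finite dimensions.

Section 2 states the problem and explicit criteria for compactness. Sections 3 and 4 prove (i), Section 5 proves (ii), and Section 6 proves (iii). The criteria are verified in Appendix A.

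## 2. The optimal control problem

### 2.1. The constrained problem

Let $\Omega$ be a bounded Lipschitz domain, let $\alpha,\kappa>0$, and let $\alpha_Q,\alpha_\Omega$ be bounded nonnegative weights. We minimize

$$\frac12\int_Q\alpha_Q|y-z_Q|^2+\frac12\int_\Omega\alpha_\Omega|y(T)-z_\Omega|^2+\frac\kappa2\int_Q|u-u_d|^2$$

over $u\in L^2(Q)$ subject to (1.1) and (1.2). The data $f,y_\circ,z_Q,z_\Omega,u_d$ and $a<b$ are square integrable. Throughout,

$$c\in L^\infty(Q),\qquad c\ne0\ \text{ a.e. in }Q,$$

and the feasible set is assumed nonempty. It is closed and convex, so there is a unique solution $u^*$.

We write $z=(t,x)$. Norms and inner products without a subscript refer to $L^2$. Characteristic functions $\chi_A$ are identified with multiplication operators.

Let $Su$ solve (1.1) with $f=0$ and $y_\circ=0$. The kernel of $S$ lies between $0$ and $G(z-z')$, where $G$ is the heat kernel of $\mathbb R^d$, extended by zero for $t\le0$. The function $y=Su$ satisfies $y_t,\Delta y\in L^2(Q)$ and $y\in C([0,T];H^1_0(\Omega))$. The maps $S$ and $u\mapsto y(T)$ are compact, and so is $\nabla S$, because $\alpha\|\nabla Su\|^2\le(u,Su)$. Both $S$ and $S^*$ are bounded from $L^2(Q)$ to $L^3(Q)$. For smooth $\zeta$,

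$$\zeta Su=S(\zeta u+\Lambda_\zeta u),\qquad \Lambda_\zeta u=(\zeta_t-\alpha\Delta\zeta)Su-2\alpha\nabla\zeta\cdot\nabla Su, \tag{2.1}$$

and $\Lambda_\zeta$ is compact.

We use two more standard facts.

**(F1)** If $X$ is compact and the operators $R_j$ are uniformly bounded and tend to zero strongly, then $\|R_jX\|\to0$. In particular, $\|\chi_ZX\|\to0$ as $\operatorname{meas}Z\to0$.

**(F2)** Let $\theta_0,\dots,\theta_m\ge0$ be measurable functions with sum $1$ on a bounded measurable set. Then there is a sequence of partitions of this set whose characteristic functions converge weakly-$*$ in $L^\infty$ to $\theta_0,\dots,\theta_m$.

### 2.2. The reduced problem

Set $K=c^{-1}S$ and $B=I+K$. In general $Ku$ is only a measurable function. We call $K$ *unbounded* if it is not a bounded operator on $L^2(Q)$.

Let $y^f$ be the state for $u=0$. Let $\beta_-$ and $\beta_+$ be the pointwise minimum and maximum of $(a-y^f)/c$ and $(b-y^f)/c$. After division by $\kappa$ the problem reads

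$$\min\ \tfrac12(Hu,u)-(g,u)\quad\text{subject to}\quad\beta_-\le Bu\le\beta_+. \tag{P}$$

Here $g\in L^2(Q)$ and $H=I+W$, with $W$ compact, self-adjoint and positive semidefinite. Since $Wu$ is an adjoint state, $W$ is bounded from $L^2(Q)$ to $L^3(Q)$; see the embedding in [8], Section 2.1.

**Definition 2.1.** A pair $(u,\mu)\in L^2(Q)^2$ is *stationary* if, for all $v\in L^2(Q)$, we have $\mu Kv\in L^1(Q)$ and

$$(Hu-g,v)+\int_Q\mu\,Bv=0.$$

With such a pair we associate $w=\mu+Bu$.

Let $P$ be the pointwise projection onto $[\beta_-,\beta_+]$. By convexity, a stationary pair with

$$\mu=w-Pw \tag{2.2}$$

has $u=u^*$. We then write $\mu^*,w^*$ and call $\mu^*$ a multiplier. The multiplier of [8] is $\kappa\mu^*/c$. *Strict complementarity* means that $w^*\notin\{\beta_-,\beta_+\}$ a.e.

**Proposition 2.2.**

(a) *$K$ is compact in each of the following cases: $d=3$ and $1/c\in L^{5/2}(Q)$; $d=2$ and $1/c\in L^p(Q)$ for some $p>2$; $c$ is independent of $t$ and $1/c\in L^2(\Omega)$.*

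(b) *$K$ is unbounded if $1/c\notin L^2_{\rm loc}(Q)$. This happens whenever $c\in C^2(Q)$ has a zero in $Q$. For $d=2$, $K$ is also unbounded for some $c>0$ with $1/c\in L^2(Q)$.*

(c) *Let $|c|=\omega^\gamma$ with $\gamma>0$ and $\omega$ from the table. Then $K$ is compact if and only if $\gamma<\gamma_*$. For $\gamma\ge\gamma_*$ it is unbounded, unless $\omega=t$ and $\gamma=1$.*

| $\omega$ | $\gamma_*$ |
|---|---|
| $\lvert t-t_0\rvert$, with $0<t_0\le T$ | $1/2$ |
| $t$ | $1$ |
| $\lvert x-x_0\rvert$, with $x_0\in\Omega$ | $d/2$ |
| $\operatorname{dist}(x,\partial\Omega)$, with $\partial\Omega$ smooth | $3/2$ |

## 3. The semismooth Newton method

In our variables, Algorithm 2 of [8] takes the following form.

**Algorithm 1** (primal-dual active set strategy).

1. Choose a stationary pair $(u^0,\mu^0)$ and set $k=0$.
2. Set $A_+=\{w^k>\beta_+\}$, $A_-=\{w^k<\beta_-\}$ and $A=A_+\cup A_-$.
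3. Find a stationary pair $(u^{k+1},\mu^{k+1})$ with $Bu^{k+1}=\beta_\pm$ on $A_\pm$ and $\mu^{k+1}=0$ off $A$.
4. Increase $k$ and return to step 2.

The conditions in step 3 are equivalent to

$$\mu^{k+1}=\chi_{A_+}(w^{k+1}-\beta_+)+\chi_{A_-}(w^{k+1}-\beta_-), \tag{3.1}$$

which is the semismooth Newton step for (2.2).

If $K$ is bounded, stationary pairs are described by

$$u=H^{-1}(g-B^*\mu),\qquad w=BH^{-1}g-N\mu,\qquad N=BH^{-1}B^*-I. \tag{3.2}$$

**Lemma 3.1.** *Let $B$ be bounded and invertible. Then every $u\in L^2(Q)$ belongs to exactly one stationary pair, a unique multiplier exists, and every step of Algorithm 1 is uniquely solvable. Moreover, $\|(I+\chi_AN)^{-1}\|\le C_0$ for all measurable $A$, where $C_0$ depends only on bounds for $\|B\|$, $\|B^{-1}\|$ and $\|H\|$. Finally,*

$$\|\mu^{k+1}-\mu^*\|\le C_0\|R\|,\qquad R=\chi_{A_+}(w^*-\beta_+)+\chi_{A_-}(w^*-\beta_-)-\mu^*. \tag{3.3}$$

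*Proof.* The first claim follows from (3.2). In the variable $v=Bu$, problem (P) has box constraints, and its optimality condition is (2.2).

The operator $I+N$ is coercive. The equation $(I+\chi_AN)e=R$ gives $e=R$ off $A$, and then a coercive equation on $L^2(A)$. This yields $C_0$.

We have $Bu^*\le\beta_+<w^k$ on $A_+$, and similarly on $A_-$. Hence $\chi_{A_\pm}\beta_\pm\in L^2(Q)$, and (3.1) is uniquely solvable. Inserting $w^{k+1}=w^*-N(\mu^{k+1}-\mu^*)$ gives (3.3). □

**Theorem 3.2.** *Let $K$ be compact. Then $B$ is invertible. For each $\theta\in(0,1)$ there is $\delta>0$ such that*

$$\|u^{k+1}-u^*\|\le\theta\|u^k-u^*\|\quad\text{whenever }\|u^k-u^*\|\le\delta.$$

*In particular, Algorithm 1 converges locally q-superlinearly.*

*Proof.* By (F1), $\|\chi_ZK\|<1$ for all time strips $Z$ of some fixed width. Suppose that $Bu=0$ and that $u$ vanishes before the strip $Z$. Causality gives $\chi_Zu=-\chi_ZK\chi_Zu$, so $u=0$ on $Z$. Hence $B$ is injective, and it is invertible by the Fredholm alternative. Also, $N$ is compact.

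Put $e=\mu^k-\mu^*$. In (3.3) we have $R=Pw^*-Pw^k$ on $A$ and $R=(I-P)w^k-(I-P)w^*$ off $A$. Let $\Delta_*(z)>0$ be the distance from $w^*(z)$ to $\{\beta_-(z),\beta_+(z)\}\setminus\{w^*(z)\}$. Then $R=0$ where $|w^k-w^*|<\Delta_*$. Therefore

$$|R|\le\chi_Z|Ne|,\qquad Z=\{|Ne|\ge\Delta_*\}. \tag{3.4}$$

For every $\tau>0$,

$$\operatorname{meas}Z\le\operatorname{meas}\{\Delta_*\le\tau\}+\tau^{-2}\|Ne\|^2. \tag{3.5}$$

So $\operatorname{meas}Z\to0$ as $\|e\|\to0$, and (F1) gives $\|R\|=o(\|e\|)$. By (3.2), the errors in $u$ and $\mu$ have equivalent norms. □

The eigenvalue conditions (2.9) and (3.4) of [8] are thus not needed.

## 4. Mesh-independence

Let $\Pi_h$ be the orthogonal projection onto piecewise constants on a space-time mesh with cells of diameter at most $h$. Let $S_h=\Pi_hS_h\Pi_h$, $W_h=\Pi_hW_h\Pi_h$ and $g_h=\Pi_hg_h$ be the discrete counterparts of $S$, $W$ and $g$, with $W_h$ self-adjoint and positive semidefinite. We assume

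$$\|S_h-S\|+\|W_h-W\|+\|g_h-g\|\to0\quad\text{as }h\to0. \tag{4.1}$$

This is the standard convergence property of the implicit Euler and finite element scheme used in [8].

We discretize the coefficient with a cut-off. Set

$$V_\varepsilon=\frac{\operatorname{sgn}c}{\max(|c|,\varepsilon)},\qquad K_h=(\Pi_hV_{\varepsilon_h})S_h,\qquad B_h=I+K_h, \tag{4.2}$$

where $\varepsilon_h\to0$ and $h+\|S_h-S\|=o(\varepsilon_h^2)$.

The discrete bounds $\beta_{-,h}<\beta_{+,h}$ are piecewise constant. We assume that they converge in measure to $\beta_\pm$, and that their projections satisfy $P_h0\to P0$ in $L^2(Q)$. By Vitali's theorem, $P_hw\to Pw$ for every $w\in L^2(Q)$. If $\beta_\pm\in L^2(Q)$, one may take $\beta_{\pm,h}=\Pi_h\beta_\pm$.

The discrete problem and algorithm are (P) and Algorithm 1 with these data. We may pose them on all of $L^2(Q)$, since $W_h$ and $B_h$ commute with $\Pi_h$. The solution is piecewise constant, and so are the iterates if the starting point is.

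**Lemma 4.1.** *Let $B$ and $B_h$ be invertible and, together with their inverses, uniformly bounded. Suppose that $B_h\to B$ and $B_h^*\to B^*$ strongly. Then $(u_h^*,\mu_h^*,w_h^*)\to(u^*,\mu^*,w^*)$ in $L^2(Q)^3$.*

*Proof.* The operators $M_h=I+N_h$ are uniformly coercive and converge strongly to $I+N$. Put $\tilde v_h=P_hw^*$ and $\tilde\mu_h=w^*-\tilde v_h$. These converge to $Bu^*$ and $\mu^*$. Monotonicity of the normal cone of the discrete box gives

$$(\mu_h^*-\tilde\mu_h,\ B_hu_h^*-\tilde v_h)\ge0.$$

By (3.2), $B_hu_h^*-\tilde v_h=-M_h(\mu_h^*-\tilde\mu_h)+o(1)$. Hence $\mu_h^*-\tilde\mu_h\to0$, and (3.2) gives the rest. □

**Theorem 4.2.** *Let $K$ be compact, let strict complementarity hold, and let the discretization be as above. For each $\theta\in(0,1)$ there are $\delta,h^*>0$ such that*

$$\|u_h^{k+1}-u_h^*\|\le\theta\|u_h^k-u_h^*\|\quad\text{whenever }h\le h^*\text{ and }\|u_h^k-u_h^*\|\le\delta.$$

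*Proof.* Since $S_hu$ is piecewise constant, $K_hu=\Pi_h(V_{\varepsilon_h}S_hu)$. Thus $K_h$ differs from $\Pi_h\circ(cV_{\varepsilon_h})K$ by at most $\|S_h-S\|/\varepsilon_h$ in norm. As $cV_\varepsilon\to1$ boundedly a.e., (F1) gives $\|K_h-K\|\to0$. Hence $\|N_h-N\|\to0$, Lemma 3.1 applies with a uniform constant, and Lemma 4.1 applies too.

The discrete versions of (3.4) and (3.5) hold with $\Delta_h=\min_\pm|w_h^*-\beta_{\pm,h}|$. By strict complementarity, $\Delta_h\to\Delta_*$ in measure, so

$$\operatorname{meas}\{\Delta_h\le\tau\}\le\operatorname{meas}\{\Delta_*\le2\tau\}+o(1).$$

Also, $\|\chi_ZN_h\|\le\|\chi_ZN\|+\|N_h-N\|$. Choose first $\tau$, and then $\delta$ and $h^*$, sufficiently small. □

## 5. Necessity of compactness

In this section we prove the following converse of Theorem 3.2.

**Theorem 5.1.** *Assume that either*

(a) *$c>0$ a.e. and $K$ is not compact, or*

(b) *$K$ is unbounded.*

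*Let $\alpha,\kappa,\alpha_Q,\alpha_\Omega$ be arbitrary, and let $f,y_\circ,z_Q,z_\Omega,u_d$ vanish. Then there is $b\in L^2(Q)$ with $b\ge S1>0$ such that, for $a=-b$, Algorithm 1 generates a sequence with*

$$(u^k,\mu^k)\to(0,0),\qquad u^k\ne0,\qquad\limsup_{k\to\infty}\frac{\|u^{k+1}\|}{\|u^k\|}>0.$$

*Each step of this sequence is uniquely solvable.*

Here $u^*=\mu^*=0$, and neither bound is active at the solution. The tails of the sequence give starting points arbitrarily close to it.

The proof is a gliding hump construction. We find infinitely many almost uncoupled subsets of $Q$. On each we arrange one slow step, and we delay it until the error on the earlier subsets has become negligible.

### 5.1. Almost uncoupled sets

For measurable $E\subset Q$ put $K_E=\chi_EK$ and $B_E=\chi_E+K_E$. If $K_E$ is bounded, define

$$N_E=B_EH^{-1}B_E^*-\chi_E=N_E^0-B_EWH^{-1}B_E^*,\qquad N_E^0=K_E\chi_E+\chi_EK_E^*+K_EK_E^*.$$

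Then $N_F=\chi_FN_E\chi_F$ for $F\subset E$. If $1/c$ is bounded on $F$, then $K_F$ and $N_F$ are compact, and $N_F$ is bounded from $L^2$ to $L^3$.

**Lemma 5.2.** *Under (a) or (b) there are $\rho\in(0,1/4]$ and disjoint measurable sets $E_j\Subset Q$, with $1/c$ bounded on each, such that for $E=\bigcup_jE_j$:*

1. *$\|K_E\|\le1/10$ and $\|N_E\|\le1/4$;*
2. *$\|N_{E_j}\varphi_j-\rho\varphi_j\|\to0$ for some unit vectors $\varphi_j\in L^2(E_j)$;*
3. *$\|K_{E_j}1\|\to0$, and $\|\chi_{E_j}N_E\chi_{E_i}\|\to0$ as $j\to\infty$ for each $i$.*

*Proof. Step 1: localization.* For $z\in\overline Q$ let $\nu(z)\in[0,\infty]$ be the infimum of $\|K_{U\cap Q}\|$ over all balls $U$ centered at $z$. We argue as in the IMS localization of spectral theory. Suppose that finitely many balls $U_i$ with $\|K_{U_i\cap Q}\|\le\eta$ cover $\overline Q$. Take smooth $\zeta_i$ supported in $U_i$ with $\sum\zeta_i^2=1$ on $\overline Q$. By (2.1),

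$$\|Ku\|^2=\sum_i\|\zeta_iKu\|^2\le\eta^2\sum_i\|\zeta_iu+\Lambda_{\zeta_i}u\|^2.$$

So $K$ is bounded, and $\limsup\|Ku_n\|\le\eta$ for weakly null unit vectors $u_n$. Consequently, some $z_0\in\overline Q$ has $\nu(z_0)>0$ in case (a), and $\nu(z_0)=\infty$ in case (b).

*Step 2: choice of the sets.* Put $\eta=\min(\nu(z_0)/2,1/20)$ in case (a), and $\eta=3$ in case (b). By monotone convergence there is a compact set $E_j\subset Q\setminus\{z_0\}$, within distance $1/j$ of $z_0$, on which $1/c$ is bounded and for which $\|K_{E_j}\|>\eta$. By (F1), $\|K_{E_j\cap\{t\le\tau\}}\|$ is continuous in $\tau$. We may therefore arrange that $\|K_{E_j}\|=\eta$. Take a unit vector $\psi\in L^2(E_j)$ with $\|K_{E_j}^*\psi\|=\eta$.

In case (a) the kernel of $K$ is nonnegative. We may take $\psi\ge0$, and then $(N^0_{E_j}\psi,\psi)\ge\eta^2$.

In case (b) we have $(N^0_{E_j}\psi,\psi)\ge9-6=3$. By (F2), choose subsets $E'\subset E_j$ with $\chi_{E'}\overset*\rightharpoonup\vartheta=10^{-4}$ on $E_j$. Compactness gives

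$$\|K_{E'}\|^2=\|K_{E_j}^*\chi_{E'}K_{E_j}\|\to9\vartheta,\qquad\frac{(N^0_{E_j}\chi_{E'}\psi,\chi_{E'}\psi)}{\|\chi_{E'}\psi\|^2}\to\vartheta(N^0_{E_j}\psi,\psi)\ge3\vartheta.$$

Replace $E_j$ by a sufficiently late $E'$.

In both cases $\|K_{E_j}\|\le1/20$, and the largest eigenvalue of $N^0_{E_j}$ has a positive lower bound independent of $j$.

*Step 3: $K_{E_j}\to0$ strongly.* It suffices to show that the subspace of controls whose state vanishes near $z_0$ is dense. Let $u$ be bounded, so that $y=Su$ is bounded. Let $\zeta_r$ be a parabolically scaled cut-off, equal to one near $z_0$ and supported in $\{|x-x_0|<r,\ |t-t_0|<r^2\}$. The local energy estimate, which holds up to the boundary because the initial and boundary values vanish, gives

$$\int_{Q\cap\operatorname{supp}\zeta_r}|\nabla y|^2\le Cr^d.$$

Hence $u_r=\zeta_ru+\Lambda_{\zeta_r}u$ satisfies $\|u_r\|^2\le Cr^{d-2}\le C$. Its support shrinks to a point, so $u_r\rightharpoonup0$. Since $S(u-u_r)=(1-\zeta_r)y$, the subspace is weakly dense, and therefore dense.

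*Step 4: decoupling.* By Step 3, $B_{E_j}\to0$ strongly, so $\|N_{E_j}-N^0_{E_j}\|\to0$ by (F1). Fix $i$, and take a smooth $\zeta$ that equals one near $z_0$ and zero on $E_i$. For large $j$ the sets $E_i$ and $E_j$ are disjoint, and (2.1) gives $K_{E_j}\chi_{E_i}=K_{E_j}\Lambda_\zeta\chi_{E_i}$. By (F1), both $K_{E_j}K_{E_i}^*$ and

$$B_{E_j}H^{-1}B_{E_i}^*=K_{E_j}\Lambda_\zeta\chi_{E_i}+B_{E_j}K_{E_i}^*-B_{E_j}WH^{-1}B_{E_i}^*$$

tend to zero in norm.

Pass to a subsequence of disjoint sets for which the norms of all these off-diagonal blocks sum to at most $1/200$. The diagonal blocks satisfy $\|K_{E_j}K_{E_j}^*\|\le1/400$ and, after dropping finitely many, $\|N_{E_j}\|\le1/5$. This proves assertions 1 and 3. Along a further subsequence the largest eigenvalues of $N_{E_j}$ converge to some $\rho>0$, which proves assertion 2. □

### 5.2. Fast decay and a delayed slow step

Let $F\subset E$ and $0\le\beta\in L^2(F)$. An *$\varepsilon$-orbit on $F$* is a sequence $(\mu^k,w^k)$ in $L^2(F)^2$ with

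$$\|w^k+N_F\mu^k\|\le\varepsilon,\qquad\mu^{k+1}=|\sigma^k|w^{k+1}-\sigma^k\beta,\qquad\sigma^k=\operatorname{sgn}(w^k)\chi_{\{|w^k|>\beta\}}.$$

For $\varepsilon=0$ this is (3.1) on $F$, with $g=0$ and $\beta_\pm=\pm\beta$. Since $\|N_F\|\le1/4$,

$$\|\mu^{k+1}\|\le\tfrac43(\|\sigma^k\beta\|+\varepsilon)\le\tfrac43(\|\sigma^kw^k\|+\varepsilon). \tag{5.1}$$

**Lemma 5.3.** *Let $F$ be a finite union of sets $E_j$, and let $\beta\ge|K1|$ on $F$. There are numbers $d_k\le C\exp(-\gamma(4/3)^k)$, with $\gamma>0$, such that for each $k$*

$$\|\mu^k\|\le d_k+o(1)\quad\text{as }\varepsilon\to0,$$

*uniformly over all $\varepsilon$-orbits on $F$ with $\|\mu^0\|\le1$.*

*Proof.* The function $S1$ is continuous and positive in $Q$, so $\beta$ is bounded away from zero on $F$. The set $\{\sigma^k\ne0\}$ therefore has measure at most $C\|w^k\|^2$. Hölder's inequality and the $L^3$ bound for $N_F$ give

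$$\|\sigma^kw^k\|\le C(\|\mu^k\|+\varepsilon)^{1/3}\|\mu^k\|+\varepsilon.$$

Also, $\|w^k\|\le\|\mu^k\|/4+\varepsilon$. By (5.1) we may take $d_0=1$ and $d_{k+1}=\min(d_k/3,\,Cd_k^{4/3})$. □

**Lemma 5.4.** *Let $m\ge2$ and $\tau\in(0,1]$. There are $\bar\tau\ge\tau(\rho/(4m))^{m-1}$ and $\varepsilon_*>0$ with the following property. For all large $j$ there are $\beta,\bar\mu^0\in L^2(E_j)$ with*

$$\beta\ge|K1|,\qquad\|\beta\|\le2\tau,\qquad\|\bar\mu^0\|\le\tau,$$

*such that every $\varepsilon_*$-orbit on $E_j$ with $\mu^0=\bar\mu^0$ satisfies*

$$\|\mu^{m-1}\|\le2\bar\tau,\qquad\|\mu^m\|\ge\rho\bar\tau/32.$$

*Proof.* Put $\theta_i=1/(2(m-1))$ for $0\le i\le m-2$, and $\theta_{m-1}=\theta_m=1/4$. Define

$$\tau_0=\tau,\qquad\tau_{i+1}=\tfrac12\rho\theta_i\tau_i,\qquad s_k=\frac{\rho\sum_{i\ge k}\theta_i\tau_i}{1+\rho\sum_{i\ge k}\theta_i},\qquad\bar\tau=\tau_{m-1}.$$

Then $0<s_k\le\tau_k/4$, and $s_k>\tau_{k+1}$ for $k<m$. Hence $\gamma=\min_{i,k}|s_k-\tau_i|$ is positive. The lower bound on $\bar\tau$ follows from $\theta_i\ge1/(2m)$.

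Write $\varphi=\varphi_j$. For a partition of $E_j$ with characteristic functions $\chi_0,\dots,\chi_m$, set

$$\bar\beta=\sum_i\tau_i|\varphi|\chi_i,\qquad\bar w^k=s_k\varphi,\qquad\bar\mu^k=\sum_{i\ge k}(s_k-\tau_i)\varphi\chi_i,\qquad\bar\sigma^k=\operatorname{sgn}(\varphi)\sum_{i>k}\chi_i.$$

Then $\bar\sigma^k$ is the sign pattern determined by $\bar w^k$ and $\bar\beta$. Moreover, $\|\bar\mu^k\|\le\tau_k$, and $\bar\mu^{k+1}=|\bar\sigma^k|\bar w^{k+1}-\bar\sigma^k\bar\beta$ for $k<m$.

Fix $\varepsilon\in(0,\tau]$, and note that $s_k+\rho\sum_{i\ge k}\theta_i(s_k-\tau_i)=0$. By Lemma 5.2, (F2) and the compactness of $N_{E_j}$, for each large $j$ there is a partition with

$$\|\bar w^k+N_{E_j}\bar\mu^k\|\le\varepsilon\quad(0\le k\le m),\qquad\|\bar\mu^m\|\ge\tau_m/3.$$

For large $j$ we also have $\|K_{E_j}1\|\le\varepsilon$. Take $\beta=\bar\beta+|K1|$.

Consider an $\varepsilon$-orbit starting from $\bar\mu^0$, and put $e_k=\|\mu^k-\bar\mu^k\|$. Then $\|w^k-\bar w^k\|\le e_k/4+2\varepsilon$. On $Z=\{\sigma^k\ne\bar\sigma^k\}$ we have

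$$\gamma|\varphi|\le|w^k-\bar w^k|+|\beta-\bar\beta|.$$

Subtracting the two recursions gives

$$|\mu^{k+1}-\bar\mu^{k+1}|\le|w^{k+1}-\bar w^{k+1}|+|\beta-\bar\beta|+3\chi_Z|\varphi|.$$

Therefore

$$e_{k+1}\le e_{k+1}/4+3\varepsilon+3\gamma^{-1}(e_k/4+3\varepsilon).$$

Thus $e_k\le C\varepsilon$ for $k\le m$, with $C$ depending only on $m$, $\tau$ and $\rho$. Choose $\varepsilon=\varepsilon_*$ with $C\varepsilon_*\le\tau_m/12$, and use $\tau_m=\rho\bar\tau/8$. □

### 5.3. Proof of Theorem 5.1

We select distinct sets $F_1,F_2,\dots$ among the $E_j$, and define $\beta$ and $\mu^0$ on them. Write $F_{<n}$ and $F_{>n}$ for the unions over the earlier and the later indices. Start with $\varepsilon_0=1$, and at stage $n$ proceed as follows.

1. Put $\tau=\varepsilon_{n-1}/8$, and take $d_k$ from Lemma 5.3 for $F_{<n}$. Since $d_k$ decays doubly exponentially, there is $m_n>n$ with $d_{m_n-1}<\tau(\rho/(4m_n))^{m_n-1}$.
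2. Take $\bar\tau_n$ and $\varepsilon_*$ from Lemma 5.4 for $m_n$ and $\tau$. Choose $0<\varepsilon_n\le\min(\varepsilon_{n-1}/2,\varepsilon_*,\bar\tau_n/2)$ so small that all $\varepsilon_n$-orbits on $F_{<n}$ with $\|\mu^0\|\le1$ satisfy $\|\mu^{m_n-1}\|\le\bar\tau_n$.
3. Take $F_n=E_j$ with $j$ so large that Lemma 5.4 applies and $\|\chi_{F_n}N_E\chi_{F_{<n}}\|\le\varepsilon_n/2$. Define $\beta$ and $\mu^0$ on $F_n$ by that lemma.

On $F=\bigcup F_n$ we have $\beta\in L^2(F)$ and $\|\mu^0\|\le1$. Since $\|N_F\|\le1/4$, there is a unique $0$-orbit on $F$ starting from $\mu^0$. By (5.1), $\|\mu^{k+1}\|\le\|\mu^k\|/3$.

The restrictions of this orbit to $F_{<n}$, $F_n$ and $F_{>n}$ are $\varepsilon_n$-orbits, because $\sum_{l\ge n}\varepsilon_l/2\le\varepsilon_n$. On $F_{>n}$ the norm of $\beta$ is at most $\varepsilon_n/2$. So (5.1) bounds the norm of $\mu^{m_n-1}$ there by $2\varepsilon_n\le\bar\tau_n$. Altogether,

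$$\|\mu^{m_n-1}\|\le4\bar\tau_n,\qquad\|\mu^{m_n}\|\ge\rho\bar\tau_n/32.$$

Hence no $\mu^k$ vanishes, and $\limsup\|\mu^{k+1}\|/\|\mu^k\|\ge\rho/128$.

Extend $\mu^k$ by zero and put $u^k=-H^{-1}B_F^*\mu^k$. These pairs are stationary. Since $\|K_F\|\le1/10$, the norms $\|u^k\|$ and $\|\mu^k\|$ are uniformly equivalent. Finally, set

$$b=|c|\beta\ \text{ on }F,\qquad b=S1+\sum_{k\ge0}|Su^k+cu^k|\ \text{ on }Q\setminus F.$$

Then $b\in L^2(Q)$ and $b\ge S1$. No point outside $F$ ever becomes active, so Algorithm 1 generates exactly the pairs $(u^k,\mu^k)$. □

Call $c$ *admissible* if, for all feasible data as in Section 2.1, a multiplier exists and Algorithm 1 converges q-superlinearly from every stationary pair sufficiently close to $(u^*,\mu^*)$. Theorems 3.2 and 5.1 give the following characterization.

**Corollary 5.5.** *A positive coefficient is admissible if and only if $K$ is compact. For a coefficient of arbitrary sign, compactness of $K$ is sufficient and boundedness is necessary.*

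## 6. Example: cycles accumulating at the solution

Let $d=3$. Move the origin to a given point $z_0\in Q$, and put

$$\varrho(z)=(|x|^2+|t|)^{1/2},\qquad c=\eta\varrho^2.$$

Let $\alpha_Q,\alpha_\Omega,f,y_\circ,u_d$ vanish, so that $H=I$ and $g=0$ for every $\kappa>0$.

**Theorem 6.1.** *There is $\eta_0>0$, depending only on $\alpha$, such that the following holds for $0<\eta\le\eta_0$ and $0<s<1/2$. The operator $B$ is bounded and invertible. There are bounds $a<b$ with $|a|+|b|\le C\varrho^{-s}$ for which the solution is strictly complementary and every $L^2$-neighborhood of $(u^*,\mu^*)$ contains a cycle of Algorithm 1 of period three.*

For small $s$, the bounds belong to any prescribed $L^q(Q)$ with $q<\infty$. In particular, they have the integrability required in [8].

### 6.1. Preliminaries

Write $r\cdot z=(r^2t,rx)$. Note that $\operatorname{meas}\{\varrho<r\}=Cr^5$ and $G\le C\varrho^{-3}$.

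The kernel of $K$ is at most $C\eta^{-1}\varrho(z)^{-2}\varrho(z-z')^{-3}$. By scaling,

$$\int\varrho(z-z')^{-3}\varrho(z')^{-p}\,dz'\le C\varrho(z)^{2-p}\qquad(2<p<5).$$

Schur's test with the weight $\varrho^{-5/2}$ uses $p=5/2$ and $p=9/2$, and shows that $K$ is bounded.

Next let $V=V_\varepsilon$ be as in (4.2), let $y=Su$, and let $v=u+Vy$. We have $|V_t|\le\eta V^2$ and $|\nabla V|^2\le4\eta V^3$. Testing $y_t-\alpha\Delta y+Vy=v$ with $Vy$ gives

$$(1-\eta/2-\alpha\eta)\|Vy\|^2\le(v,Vy).$$

For small $\eta$ this implies $\|u\|\le3\|v\|$. The operator $I+V_\varepsilon S$ is invertible by Theorem 3.2, so

$$\|(I+V_\varepsilon S)^{-1}\|\le3. \tag{6.1}$$

As $\varepsilon\to0$, the operators $I+V_\varepsilon S$ and their adjoints converge strongly to $B$ and $B^*$. Hence $B$ is invertible, with $\|B^{-1}\|\le3$.

We now use the variables $\lambda=\mu/c$ and $Y=cw$. By (3.2),

$$Y=-L_Q\lambda,\qquad L_Q=Sc+cS^*+SS^*.$$

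A step in which only the upper bound is active, on a set $A$, reads $\lambda=\chi_Ac^{-2}(Y-b)$. The next upper active set is $\{Y>b\}$.

The whole-space analogue $L$ of $L_Q$ has the kernel

$$G(z-z')c(z')+c(z)G(z'-z)+\Phi(z-z'),\qquad\Phi(t,x)=\frac12\int_{|t|}^\infty G(\tau,x)\,d\tau.$$

This kernel is homogeneous of degree $-1$ under $z\mapsto r\cdot z$. Convolution with $\Phi$ is positive semidefinite, since $\Phi$ is the autocorrelation of $G$. Moreover, $\Phi\le C\varrho^{-1}$ and $|\nabla_x\Phi|\le C\varrho^{-2}$. The function $\Phi$ is radial in $x$, with negative radial derivative for $x\ne0$.

The kernel of $L_Q$ lies between zero and that of $L$, and their difference is bounded near $(0,0)$. Indeed, by the maximum principle $G$ differs from the Dirichlet heat kernel $G_\Omega$ by a bounded function near an interior point. In the original time variables, the kernel of $SS^*$ is $\frac12\int_{|t-t'|}^{t+t'}G_\Omega(\tau;x,x')\,d\tau$, and $t+t'$ stays away from zero. Thus, locally uniformly,

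$$rL_Q(r\cdot z,r\cdot z')=L(z,z')+O(r)\quad\text{as }r\to0. \tag{6.2}$$

Let $D\subset\mathbb R^4\setminus\{0\}$ be compact. From $c^2+L_Q=cBB^*c$ and (6.2) we obtain

$$c^2+L\ge c^2/9\quad\text{on }L^2(D). \tag{6.3}$$

The map $z\mapsto L(z,\cdot)\in L^1(D)$ is continuous. So $L$ is compact on $L^\infty(D)$, and it maps weakly-$*$ convergent sequences to uniformly convergent ones. Since $\varrho^{-3}\in L^{3/2}_{\rm loc}$, it also maps $L^2(D)$ to $L^6(D)$ and $L^6(D)$ to $L^\infty(D)$. The same statements hold for convolution with $\Phi$.

### 6.2. A cycle at unit scale

Let $E\subset D$ be measurable and $b_0\in L^\infty(E)$. For $A\subset E$ consider

$$Y+L\big(\chi_Ac^{-2}(Y-b_0)\big)=0. \tag{6.4}$$

By (6.3) and the Fredholm alternative, $I+L\chi_Ac^{-2}$ is invertible on $L^\infty(E)$. Denote the solution of (6.4) by $Y[A]$. We write $A\to A'$ if, for some *margin* $\gamma>0$,

$$Y[A]-b_0\ge\gamma\ \text{ on }A',\qquad Y[A]-b_0\le-\gamma\ \text{ on }E\setminus A'.$$

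**Lemma 6.2.** *For small $\eta$ there are $D$, $E$, $b_0$, three distinct sets $A_0,A_1,A_2\subset E$, and a set $A_*\subset E$, such that*

$$A_0\to A_1\to A_2\to A_0,\qquad A_*\to A_*.$$

*Proof. Step 1: three dipole layers.* Let

$$Z=\{z:\ x_2=0,\ t^2+|x-e_1|^2\le1/100\},\qquad D_0=\{z+\tau e_2:\ z\in Z,\ |\tau|\le\delta\},$$

and put $D_0^\pm=D_0\cap\{\pm x_2>0\}$. Let $D_k$ and $D_k^\pm$ be the images of these sets under rotation by $2\pi k/3$ about the $x_3$-axis, with indices taken modulo 3. For small $\delta$ the sets $D_k$ are disjoint, with $D_1\subset\{x_2>1/2\}$ and $D_2\subset\{x_2<-1/2\}$. Put $D=D_0\cup D_1\cup D_2$ and

$$y_k=\delta^{-2}\,\Phi*(\chi_{D_k^+}-\chi_{D_k^-}).$$

The layer potential $U(z)=\int_Z\Phi(z-z')\,dz'$ has a continuous spatial gradient, because $\varrho^{-2}$ is locally integrable on $\{x_2=0\}$. Therefore, locally uniformly as $\delta\to0$,

$$y_0(z)=\delta^{-2}\int_0^\delta\big(U(z-\tau e_2)-U(z+\tau e_2)\big)\,d\tau\to-\partial_{x_2}U(z).$$

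The limit has the sign of $x_2$ and vanishes for $x_2=0$. So for small $\delta$ there is $\gamma>0$ with $y_0\ge2\gamma$ on $D_1$, $y_0\le-2\gamma$ on $D_2$, and $|y_0|\le\gamma$ on $D_0$. By rotation, $y_{k-1}>y_k>y_{k+1}$ on $D_k$.

Fix such a $\delta$, and set

$$\lambda_k=\delta^{-2}(\chi_{D_k^-}-\chi_{D_k^+})-\varepsilon\chi_{D_{k-1}^-},\qquad Y_k=-\Phi*\lambda_k.$$

For a small fixed $\varepsilon>0$ we still have

$$Y_{k-1}>Y_k>Y_{k+1}\quad\text{on the compact set }D_k. \tag{6.5}$$

Define a weight $\omega$ and a bound $b_0$ by

$$b_0=\tfrac12(Y_{k-1}+Y_k),\quad\omega=\frac{\delta^{-2}}{b_0-Y_k}\quad\text{on }D_k^+,$$

$$\omega=\frac{\delta^{-2}+\varepsilon}{Y_k-Y_{k+1}},\quad b_0=Y_{k+1}+\frac\varepsilon\omega\quad\text{on }D_k^-.$$

The weight is bounded above and bounded away from zero. With $\hat A_k=D_k\cup D_{k-1}^-$, these definitions give $\lambda_k=\chi_{\hat A_k}\omega(Y_k-b_0)$, that is,

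$$Y_k+\Phi*\big(\chi_{\hat A_k}\omega(Y_k-b_0)\big)=0. \tag{6.6}$$

By (6.5), $Y_k-b_0$ is uniformly positive on $D_{k+1}\cup D_k^-=\hat A_{k+1}$ and uniformly negative on the rest of $D$. We have thus obtained a cycle, with $\Phi$ and $\omega$ in place of $L$ and $c^{-2}$. Nothing so far depends on $\eta$.

*Step 2: the true operator and weight.* Since $\Phi$ is positive semidefinite, the linear operator in (6.6) is injective, and hence invertible on $L^\infty(D)$. On this space $L$ differs from convolution with $\Phi$ by $O(\eta)$. For small $\eta$, unique solvability and the strict inequalities therefore persist when $\Phi$ is replaced by $L$. We also take $\eta$ so small that $c^2\omega\le1$ on $D$.

By (F2), choose $E^l\subset D$ with $\chi_{E^l}\overset*\rightharpoonup c^2\omega$. Let $Y^l$ solve (6.4) on $D$ with $A=\hat A_k\cap E^l$, and put $\lambda^l=\chi_Ac^{-2}(Y^l-b_0)$. Then $(c^2+L)\lambda^l=-b_0$ on $A$, so (6.3) bounds $\lambda^l$ in $L^2$. The mapping properties of $L$ then bound it in $L^6$ and in $L^\infty$.

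Thus $(Y^l)$ is relatively compact in $L^\infty(D)$. Every limit solves (6.6) with $L$ in place of $\Phi$, so the whole sequence converges. For large $l$, the sets $E=E^l$ and $A_k=\hat A_k\cap E$ form the required cycle. The $A_k$ are distinct because each $E\cap D_k^+$ has positive measure.

*Step 3: a fixed point with a margin.* Let $\lambda$ minimize $\frac12((c^2+L)\lambda,\lambda)+(b_0,\lambda)$ over $0\le\lambda\in L^2(E)$. Then $c^2\lambda=\max(0,-L\lambda-b_0)$. As in Step 2, $\lambda$ is bounded.

For $\varepsilon'>0$ put $A_*=\{\lambda>\varepsilon'\}$ and $\tilde Y=-L(\chi_{A_*}\lambda)$. Replace $b_0$ by $\tilde Y-c^2\lambda$ on $A_*$, and by $\max(b_0,\tilde Y+\varepsilon')$ on $E\setminus A_*$. Then $Y[A_*]=\tilde Y$ and $A_*\to A_*$. The change in $b_0$ is $O(\varepsilon')$ in $L^\infty(E)$, so the cycle survives for small $\varepsilon'$. □

### 6.3. Proof of Theorem 6.1

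Put $r_n=q^n$ and $E_n=r_n\cdot E$ for $n\ge1$. For small $q>0$ these sets are disjoint and lie in $Q$. Define

$$b(r_n\cdot z)=r_n^{-s}b_0(z)\qquad(z\in E).$$

For a map $\pi:\mathbb N\to\{0,1,2,*\}$ let $A^\pi=\bigcup_nr_n\cdot A_{\pi(n)}$. We solve the Newton step with upper active set $A^\pi$ in the form

$$Y(r_n\cdot z)=r_n^{-s}Y_n(z),\qquad\lambda(r_n\cdot z)=r_n^{-4-s}\lambda_n(z),\qquad\lambda_n=\chi_{A_{\pi(n)}}c^{-2}(Y_n-b_0).$$

The kernel bounds give $L\chi_E\le C\min(1,1/\varrho)$. By scaling,

$$|L_Q(\chi_{E_m}\lambda)|\le Cr_m^{-s}\min(1,r_m/\varrho)\,\|\lambda_m\|_{L^\infty}\quad\text{in }Q. \tag{6.7}$$

By (6.2) and (6.7), the equation $Y=-L_Q\lambda$ on $\bigcup E_n$ becomes

$$Y_n+L\lambda_n+\sum_mR_{nm}\lambda_m=0\quad\text{on }E.$$

As operators on $L^\infty(E)$, the remainders satisfy $\|R_{nn}\|\le Cq^n$ and $\|R_{nm}\|\le Cq^{s|n-m|}$ for $m\ne n$.

In $\ell^\infty(\mathbb N;L^\infty(E))$ this system is an $O(q^s)$ perturbation of uncoupled copies of (6.4), in which only four different operators occur. For small $q$, a Neumann series gives a solution with

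$$\sup_n\|Y_n-Y[A_{\pi(n)}]\|_{L^\infty(E)}\le Cq^s,$$

uniformly in $\pi$. Fix $q$ so that the right-hand side is smaller than all four margins in Lemma 6.2.

The function $\mu^\pi=c\lambda$ satisfies $\|\chi_{E_n}\mu^\pi\|\le Cr_n^{1/2-s}$. So it belongs to $L^2(Q)$ and defines a stationary pair. Summing (6.7) gives $|Y|\le C_1\varrho^{-s}$ in $Q$, with $C_1$ independent of $\pi$. Enlarge $C_1$ so that also $|b|\le C_1\varrho^{-s}$ on $\bigcup E_n$, and complete the data by

$$a=-2C_1\varrho^{-s}\ \text{ in }Q,\qquad b=2C_1\varrho^{-s}\ \text{ in }Q\setminus\textstyle\bigcup_nE_n.$$

For these iterates the lower bound never becomes active, and the upper bound becomes active only within $\bigcup E_n$. By the choice of $q$, Algorithm 1 maps $\mu^\pi$ to $\mu^{\pi'}$, where each entry of $\pi$ is advanced by the rule $0\mapsto1\mapsto2\mapsto0$, $*\mapsto*$.

The constant map $\pi\equiv*$ gives a fixed point. It satisfies (2.2), so it is the solution. It is strictly complementary because $Y\notin\{a,b\}$ a.e.

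Now take $\pi(n)\in\{0,1,2\}$ for one index $n$, and $\pi=*$ elsewhere. This gives a cycle of period three, whose active sets differ from the optimal one only within $E_n$. By (3.3), each of its members satisfies

$$\|\mu^\pi-\mu^*\|\le C_0\|\chi_{E_n}(w^*-b/c)\|\le Cr_n^{1/2-s}.$$

Letting $n\to\infty$ completes the proof. □

The example also rules out mesh-independent iteration counts. In it, $\beta_\pm=O(\varrho^{-2-s})$ belong to $L^2(Q)$.

**Corollary 6.3.** *Discretize the problem of Theorem 6.1 as in Section 4, with $W_h=0$, $g_h=0$ and $\beta_{\pm,h}=\Pi_h\beta_\pm$. Then $u_h^*\to u^*$. Every neighborhood of $u^*$ contains a point $u^0$ such that, for some $\epsilon>0$, the iterates started at $\Pi_hu^0$ satisfy*

$$\inf\{k:\ \|u_h^k-u_h^*\|\le\epsilon\}\to\infty\quad\text{as }h\to0.$$

*Proof.* Since $c$ is Lipschitz,

$$\|K_h-V_{\varepsilon_h}S\|\le\|S_h-S\|/\varepsilon_h+Ch/\varepsilon_h^2\to0.$$

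By (6.1), Lemma 4.1 applies, and Lemma 3.1 holds with a uniform constant.

Take $u^0$ on one of the cycles. Then $\mu_h^0\to\mu^0$. Suppose that $\mu_h^k\to\mu^k$. Since $w^k\notin\{\beta_-,\beta_+\}$ a.e., the characteristic functions of the active sets converge in measure. Hence $\mu^{k+1}$ solves the discrete Newton equation up to a residual that tends to zero, and so $\mu_h^{k+1}\to\mu^{k+1}$.

Thus $u_h^k\to u^k$ for every $k$. Take $\epsilon$ to be half the distance from $u^*$ to the cycle. □

### 6.4. Discussion

Combined with Proposition 2.2, the results show how far the hypothesis on $c$ in [8] can be relaxed.

- The condition $1/c\in L^p(Q)$ implies admissibility exactly when $p\ge5/2$ for $d=3$, and exactly when $p>2$ for $d=2$.
- For $c=\omega^\gamma$ as in Proposition 2.2(c), admissibility is equivalent to $\gamma<\gamma_*$.
- No $C^2$ coefficient with a zero inside $Q$ is admissible. In particular, $c$ may change sign across a jump, but not smoothly.

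Two limitations remain. First, the bounds constructed in Theorem 5.1 are only shown to be square integrable. Second, Corollary 5.5 does not decide the case in which $c$ takes negative values and $K$ is bounded but not compact. There the terms of $K+K^*+KK^*$ can cancel. For the ordinary differential equation $y'=u$ with $c=-t$ they cancel exactly, so a proof of necessity in this case would have to make further use of the diffusion.

## A. Embedding results

*Proof of Proposition 2.2.* (a) The function $|Su|$ is dominated by the whole-space heat potential of $|u|$, which lies in $W_2^{2,1}((0,T)\times\mathbb R^d)$. By [11], Chapter II, Lemma 3.3, this space embeds into $L^{10}(Q)$ for $d=3$, and into every $L^q(Q)$ with $q<\infty$ for $d=2$. Also, $\|y(t)\|_{L^\infty(\Omega)}\le C\|\Delta y(t)\|_{L^2(\Omega)}$ for $y=Su$.

Hölder's inequality therefore bounds $\|VS\|$ by a multiple of the norm of $V$ in each of the three spaces in (a). Truncating $V=1/c$ exhibits $K$ as a norm limit of compact operators. Such arguments are classical in the theory of Sobolev multipliers [12].

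(b) Every $y\in C_c^\infty(Q)$ is a state, which gives the first claim.

Let $c\in C^2(Q)$ vanish at $z_0\in Q$. If its space-time gradient there is nonzero, then $c^{-2}$ is not integrable across the zero surface. Otherwise $|c|\le C|z-z_0|^2$ near $z_0$, and $c^{-2}$ is not integrable because $d+1\le4$.

For $d=2$ put $\varrho=(|x-x_0|^4+|t-t_0|^2)^{1/4}$ and $y=\zeta\log\log(1/\varrho)$, where $\zeta$ is a cut-off with small support around $z_0\in Q$. Near $z_0$,

$$|y_t|+|\nabla^2y|\le C\varrho^{-2}|\log\varrho|^{-1},$$

which is square integrable. So $y$ is an unbounded state. Hence there is $V\in L^2(Q)$ with $V\ge1$ and $Vy\notin L^2(Q)$. Take $c=1/V$.

(c) For $\gamma<\gamma'$ we have

$$\|\chi_{\{\omega<\varepsilon\}}\omega^{-\gamma}S\|\le\varepsilon^{\gamma'-\gamma}\|\omega^{-\gamma'}S\|.$$

So compactness for all $\gamma<\gamma_*$ follows from boundedness for all $\gamma<\gamma_*$.

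In the first two rows of the table, boundedness follows from $\|y(t)\|_{L^2(\Omega)}\le t^{1/2}\|u\|$. In the third it follows from (a). In the fourth, $y(t)\in H^2(\Omega)\cap H_0^1(\Omega)$. On each normal segment of a boundary collar, $|y|$ is then at most $C\omega$ times the $H^2$-norm of $y$ on that segment, and $\omega^{2-2\gamma}$ is integrable for $\gamma<3/2$.

Now let $\gamma\ge\gamma_*$. In rows one, three and four, take $y=t\phi(x)$, where $\phi>0$ is the first Dirichlet eigenfunction. Then $y/c\notin L^2(Q)$; in row four this uses Hopf's lemma. For $\omega=t$, take

$$Su_r=\zeta\big(t/r^2,(x-x_0)/r\big),\qquad 0\ne\zeta\in C_c^\infty((1,2)\times\mathbb R^d),\quad x_0\in\Omega.$$

Then $u_r/\|u_r\|\rightharpoonup0$ as $r\to0$, and $\|Ku_r\|/\|u_r\|=Cr^{2-2\gamma}$ with $C>0$. So $K$ is not compact for $\gamma=1$, and it is unbounded for $\gamma>1$. □

The standard facts on the heat equation used in Section 2.1 can be found in [10, 11].
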